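# Precise expressions for block Krylov projections: Spectral norm error for every matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized block Krylov iteration, whose depth-one case is the randomized SVD, is a standard method for low-rank approximation. Its analysis consists largely of upper bounds, which need not describe the error on a given matrix. We show that the spectral norm error is determined by the singular values through an explicit semidefinite program. The expression holds for every matrix and every depth, up to a factor $1\pm\epsilon$ in the block size, once the block size exceeds a polylogarithmic threshold. It is the same for Gaussian, Rademacher and sparse sketches. We also obtain expressions for the Frobenius norm error and for the component of each singular vector that the method misses. As an example, for singular values $\sigma_i=1/i$ and any fixed depth, the spectral error after $N$ matrix-vector products is asymptotically $\pi/N$.

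## 1 Introduction

Randomized methods approximate a large $m\times n$ matrix $A$ by projecting its rows onto a random subspace. Given a $k\times m$ sketching matrix $S$, block Krylov iteration of depth $q$ uses $(2q-1)k$ matrix-vector products to build
$$\mathcal K=\text{span of the rows of }\ SA,\ \ SA(A^\top A),\ \dots,\ SA(A^\top A)^{q-1}.$$
Let $P$ be the orthogonal projection onto $\mathcal K$. The approximation error is $A-AP=AP_\perp$, where $P_\perp=I-P$ is the *residual projection*.

For $q=1$, Dereziński, Liang, Liao and Mahoney [DLLM20] showed that $\mathbb E[P_\perp]$ is close to $(\gamma A^\top A+I)^{-1}$ for a suitable $\gamma$, provided that $k$ is below the stable rank of $A$. This determines the expected Frobenius error. They left open the spectral norm and sketch sizes above the stable rank. We address both questions, and we do so at every depth.

### 1.1 Main result

Assume without loss of generality that $m\ge n$. We work in the basis of right singular vectors, so that $\Sigma=A^\top A$ is diagonal with entries $\lambda_i=\sigma_i^2$. Let $V$ be the $n\times q$ matrix with rows
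$$v_i^\top=(\sigma_i,\sigma_i^3,\dots,\sigma_i^{2q-1}),$$
and let $\mathcal X=\{VZV^\top:Z\succeq0\}$. We write $\mathrm{Diag}(\cdot)$ for the diagonal part of a matrix, or for the diagonal matrix formed from a vector. For real $\kappa>0$, define
$$\theta(\kappa)=\Big(\inf_{X\in\mathcal X}\lambda_{\max}\big(\Sigma+X-\kappa\,\mathrm{Diag}(X)\big)\Big)_+.\tag{1}$$
By the minimax theorem, this equals
$$\theta(\kappa)=\max\big\{\mathrm{tr}\,\Sigma Y:\ Y\succeq0,\ \mathrm{tr}\,Y\le1,\ V^\top YV\succeq\kappa V^\top\mathrm{Diag}(Y)V\big\}.\tag{2}$$

Throughout, $S$ has independent entries with mean zero and variance one. Either they are bounded in absolute value by $b$, or they are Gaussian and we set $b=3$. Our only other assumption is that, for given $\epsilon,\delta\in(0,\frac12)$ and a large absolute constant $C_0$,
$$k\ \ge\ b^2\,\epsilon^{-C_0}\log^2(nk/\delta).\tag{3}$$

**Theorem 1.** *Assume (3). For every matrix $A$ and every depth $q$, with probability at least $1-\delta$,*
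$$\theta\big((1+\epsilon)k\big)\ \le\ \|A-AP\|^2\ \le\ \theta\big((1-\epsilon)k\big).$$

Thus (1) predicts, up to a factor $1\pm O(\epsilon)$, the block size at which any given error is reached. Three features of the result deserve mention.

1. It requires no gap, stable rank, condition number or limiting spectral distribution.
2. The depth does not appear in (3). It may grow with $n$, even though Krylov matrices can be exponentially ill-conditioned.
3. It covers sparse sketches, with no incoherence assumption. Random signs with $\zeta$ expected nonzeros per column have $b^2=k/\zeta$, so (3) becomes $\zeta\ge\epsilon^{-C_0}\log^2(nk/\delta)$.

The slack in $k$ cannot be replaced by a factor $1\pm\epsilon$ in the error. Take $q=1$, a Gaussian sketch, and singular values $1,\dots,1,\tau$ with $k$ ones. As $\tau\to0$, the ratio $\|A-AP\|^2/\tau^2$ converges in law to $1+\chi^2_k/\chi^2_1$, which does not concentrate.

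Our second result describes each singular direction separately. Define
$$\omega_i(\kappa)=\sup\{\kappa X_{ii}:\ X\in\mathcal X,\ X\preceq I+\kappa\,\mathrm{Diag}(X)\},\qquad \bar P_\perp(\kappa)=\mathrm{Diag}\Big(\frac1{1+\omega_i(\kappa)}\Big).\tag{4}$$

**Theorem 2.** *Assume (3). For every $A$ and $q$, with probability at least $1-\delta$,*
$$\bar P_\perp\big((1+\epsilon)k\big)\ \preceq\ \mathrm{Diag}(P_\perp)\ \preceq\ \bar P_\perp\big((1-\epsilon)k\big).$$

When the $\omega_i$ are finite, they can be computed by iterating the following equation from zero (Lemma 1):
$$\omega_i=\kappa\max_{\deg f<q}\ \frac{\lambda_if(\lambda_i)^2}{\sum_j\lambda_jf(\lambda_j)^2/(1+\omega_j)}.\tag{5}$$
For $q=1$ this gives $\omega_i=\gamma\lambda_i$, the expression of [DLLM20]. For larger $q$, each direction uses its own best polynomial filter. The weights $1/(1+\omega_j)$ discount the directions that have already been captured, which is the mechanism of superlinear convergence.

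### 1.2 Low-rank approximation

Since $\|A-AP\|_F^2=\sum_i\lambda_i(P_\perp)_{ii}$, Theorem 2 determines the Frobenius error.

**Corollary 1.** *Let $\mathcal F(\kappa)=\sum_i\lambda_i/(1+\omega_i(\kappa))$. Under (3), with probability at least $1-\delta$,*
$$\mathcal F((1+\epsilon)k)\le\|A-AP\|_F^2\le\mathcal F((1-\epsilon)k).$$

If $A$ is the square root of a kernel matrix, then Theorem 1 and Corollary 1 give the spectral and trace norm errors of its Nyström approximation.

The proofs allow any matrix $V$, and any diagonal positive semidefinite matrix in place of $\Sigma$. The single column $v_i=\sigma_i^{2q-1}$ gives subspace iteration. Replacing $\Sigma$ in (1) by the projection onto the first $r$ coordinates gives the squared sine of the largest angle from the top $r$ singular directions to $\mathcal K$.

### 1.3 Randomized iterative optimization

The sketch-and-project method for a consistent linear system with full column rank converges at rate $\lambda_{\min}(\mathbb E[P])$ [GR15]. For Gaussian $S$, sign symmetry makes $\mathbb E[P]$ diagonal. Theorem 2 therefore yields
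$$\mathbb E[P]\succeq(1-\delta)\big(I-\bar P_\perp((1-\epsilon)k)\big),\qquad \mathbb E[P_\perp]\succeq(1-\delta)\,\bar P_\perp((1+\epsilon)k).$$
These inequalities bound the expected contraction of every coordinate from both sides, also when the sketch is enlarged by Krylov steps.

### 1.4 Related work

For $q=1$, expressions of the type in [DLLM20] were developed further in [DR24, LPJ+24], and for ridge regression in [CM24]. Upper bounds for the randomized SVD are given in [HMT11]. Its worst-case error is analyzed sharply in [WC15] for the spectral norm and in [EW26] for the Frobenius norm. The latter paper also observes that many sketches behave alike in experiments, and [Yan26] studies this for random singular vectors. The spectral error at $q=1$ is the radius of a random section of an ellipsoid [HKN+21]. For Gaussian sketches at that depth, an upper bound of our type can be derived from Gordon's theorem [Gor88].

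Guarantees for block Krylov iteration appear in [MM15, TW23, MMM24], and worst-case lower bounds in [ZWZ+26]. The closest precise theory concerns the single-vector Lanczos method. There, Kuijlaars [Kui00] uses potential theory to identify which eigenvalues converge when the spectrum has a limiting distribution. We are not aware of a published two-sided expression for the block Krylov error on an arbitrary matrix.

Our method draws on free probability. Formula (1) is a relative of Lehner's formula for spectral edges [Leh99]. The general comparison theorems of [BBvH23, BvH24] have additive errors that depend on the scale of the random matrix, so they do not directly control the kernel of an ill-conditioned one. Splitting a random variable into creation and annihilation operators is classical, and Heidary [Hei26] recently used such a representation for sparse embeddings. Our main new step is a deterministic rescaling (Lemma 4), which reduces every instance to a dimension count or to a well-conditioned instance.

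## 2 Precise analysis of the residual projection

Both theorems follow from a threshold result for quadratic forms. Let $U$ be the $m\times n$ matrix of left singular vectors of $A$, and let $g_i\in\mathbb R^k$ be the $i$-th column of $SU$. Then
$$\mathcal K^\perp=\Big\{x\in\mathbb R^n:\ \sum_ix_i\,v_i\otimes g_i=0\Big\}.\tag{6}$$
From now on $V$ is arbitrary, and (6) defines $\mathcal K^\perp$. Only the column space of $V$ matters, so we assume that $V$ has full column rank $q\le n$.

**Definition 1.** A vector $h\in\mathbb R^n$ is *$\kappa$-certified* if some $X\in\mathcal X$ satisfies
$$X\preceq\mathrm{Diag}(h)+\kappa\,\mathrm{Diag}(X).$$

This property is preserved when $\kappa$ increases.

**Theorem 3.** *Fix $h\in\mathbb R^n$ and assume (3).*

*(a) If $h$ is $(1-\epsilon)k$-certified, then with probability at least $1-\delta$, every $x\in\mathcal K^\perp$ satisfies $\sum_ih_ix_i^2\ge0$.*

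*(b) If $h$ is not $(1+\epsilon)k$-certified, then with probability at least $1-\delta$, some nonzero $x\in\mathcal K^\perp$ satisfies $\sum_ih_ix_i^2\le0$.*

Here is an informal reading of Definition 1. Let $D_j$ be the diagonal matrix formed from row $j$ of $SU$. For $X\in\mathcal X$, the matrix $\sum_jD_jXD_j$ vanishes on $\mathcal K^\perp$, so it can be added to the form at no cost. Its mean is $k\,\mathrm{Diag}(X)$. The theorem says that the price of its fluctuations is the single term $X$.

### 2.1 Proof sketch of Theorem 3

The complete proof is in Appendix A.

**Step 1.** We rescale the vectors $v_i$ to vectors $a_i$ with $\sum_ia_ia_i^\top\preceq I$ and $k|a_i|^2=O(1/\epsilon)$. In (a), the certificate supplies the scaling. In (b), we increase coordinate weights until the deterministic problem is close to instability.

**Step 2.** Let $W$ have columns $a_i\otimes g_i$, and let $C=\mathrm{Diag}(k|a_i|^2)$. On random vectors that are low-degree polynomials in $S$, we show that $W\approx R+T^*$, where $R^*R\approx C$ and $T$ is nearly a contraction. This gives $x^\top Cx\le(1+O(\epsilon))|x|^2$ on $\ker W$, and hence (a).

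**Step 3.** For (b), the Neumann series of $(I+TR)^{-1}$ produces an approximate kernel vector for which this inequality is nearly tight. We then correct it to an exact kernel vector.

### 2.2 Proofs of Theorems 1 and 2

For Theorem 1, take $h_i=\theta-\lambda_i$ and apply Theorem 3 with $\delta/2$. If $\theta>\theta((1-\epsilon)k)$, then (a) gives $\|AP_\perp\|^2\le\theta$. If $0<\theta<\theta((1+\epsilon)k)$, then (b) gives $\|AP_\perp\|^2\ge\theta$. These events are monotone in $\theta$, so we may pass to the endpoints.

For Theorem 2, fix $i$ and let
$$o_i=\frac1{(P_\perp)_{ii}}-1=\inf\Big\{\sum_{j\ne i}x_j^2:\ x\in\mathcal K^\perp,\ x_i=1\Big\}.$$
For $\omega\ge0$, let $h_i=-\omega$ and $h_j=1$ for $j\neq i$. The conclusion of (a) implies $o_i\ge\omega$, and that of (b) implies $o_i\le\omega$.

If $X$ is a $\kappa$-certificate for $h$, then it is feasible in (4) and $\kappa X_{ii}\ge\omega$. Hence $h$ is not $\kappa$-certified when $\omega>\omega_i(\kappa)$.

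If $\omega<\omega_i(\kappa)$, choose $X$ feasible in (4) with $\kappa X_{ii}\ge\omega$. Split off coordinate $i$ of a vector $x$ and apply Young's inequality, to get
$$\frac{x^\top Xx}{1+\kappa^{-1/2}}\le\sum_{j\ne i}(1+\kappa X_{jj})x_j^2+\sqrt\kappa\,X_{ii}x_i^2\le\sum_j\big(h_j+(\kappa+\sqrt\kappa)X_{jj}\big)x_j^2.$$
So $X/(1+\kappa^{-1/2})$ shows that $h$ is $(\sqrt\kappa+1)^2$-certified. For $\kappa=(1-\epsilon)k$, this number is at most $(1-\epsilon/2)k$.

Now apply Theorem 3 with $\epsilon/2$ and $\delta/(2n)$, enlarging $C_0$. Passing to the endpoints and taking a union bound gives $\omega_i((1-\epsilon)k)\le o_i\le\omega_i((1+\epsilon)k)$ for all $i$. ∎

The next lemma justifies (5).

**Lemma 1.** *Let $\Phi(\Gamma)=\kappa\big(\sum_iv_iv_i^\top/(1+v_i^\top\Gamma v_i)\big)^{-1}$. If $\Gamma_*\succ0$ and $\Phi(\Gamma_*)\preceq\Gamma_*$, then $\omega_i(\kappa)\le v_i^\top\Gamma_*v_i$ for all $i$. If all $\omega_i(\kappa)$ are finite, then the iterates of $\Phi$ from $0$ converge to a fixed point at which equality holds.*

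*Proof.* The matrix $X=V\Gamma V^\top/\kappa$ is feasible in (4) exactly when $0\preceq\Gamma\preceq\Phi(\Gamma)$. The map $\Phi$ is monotone, and $\Phi(s\Gamma_*)\prec s\Phi(\Gamma_*)$ for $s>1$. Given a feasible $\Gamma$, take the least $s$ with $\Gamma\preceq s\Gamma_*$. If $s>1$, then $\Gamma\preceq\Phi(s\Gamma_*)\prec s\Gamma_*$, a contradiction. This proves the first claim. The iterates from $0$ are increasing and feasible, and they are bounded when the $\omega_i$ are finite. Their limit is a feasible fixed point, which proves the second claim. ∎

## 3 Explicit formulas under known spectral decay

In this section, $\sim$ means that the ratio tends to one in probability as $k\to\infty$, with $n/k\to\infty$ and $b^2\log^2n=o(k)$. In this regime, (3) holds for some $\epsilon,\delta\to0$.

### 3.1 Randomized SVD

Let $q=1$ and $E(\gamma)=\sum_i\lambda_i/(1+\gamma\lambda_i)$. For $\theta>0$ and $X=zVV^\top$ with $z>0$, put $\gamma=(\kappa z-1)/\theta$. Then $X$ certifies $h_i=\theta-\lambda_i$ exactly when $\gamma>-1/\lambda_1$ and $(1+\gamma\theta)E(\gamma)\le\kappa\theta$. Therefore
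$$\theta(\kappa)=\inf\Big\{\frac{E(\gamma)}{\kappa-\gamma E(\gamma)}:\ \gamma>-1/\lambda_1,\ \gamma E(\gamma)<\kappa\Big\},\tag{7}$$
where $z=0$ corresponds to the limit $\gamma\downarrow-1/\lambda_1$. The quantity $E(\gamma)$ is the Frobenius expression of [DLLM20] at sketch size $j=\gamma E(\gamma)$. So the squared spectral error is the smallest ratio of that expression to $k-j$, with negative $j$ allowed.

Suppose that $\lambda_i=i^{-\beta}$ with $\beta>1$. For $j$ proportional to $k$, Riemann sums give
$$E\sim\Big(\frac{\pi/\beta}{\sin(\pi/\beta)}\Big)^\beta j^{1-\beta}.$$
The ratio in (7) is then minimized at $j\sim(1-1/\beta)k$. The range $0<j=o(k)$ is worse because $E$ is decreasing, and $j\le0$ gives a ratio of at least $1/(k+1)$. Hence
$$\|A-AP\|^2\sim(\beta-1)^{1-\beta}\Big(\frac{\pi}{\sin(\pi/\beta)}\Big)^\beta\sigma_{k+1}^2 .$$

### 3.2 Block Krylov iteration

For $\beta=2$, the semidefinite programs can be solved at every depth. The proof is in Appendix B.

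**Corollary 2.** *Let $\sigma_i=1/i$, fix $q\ge1$, and let $N=(2q-1)k$. Then*
$$\|A-AP\|\sim\frac\pi N,\qquad\|A-AP\|_F^2\sim\frac{\pi^2}{4N}.$$

For this spectrum, trading block size for depth leaves both errors unchanged to leading order. Only the number of products used to build $\mathcal K$ matters. The spectral error exceeds that of the best rank-$qk$ approximation by the factor $\pi q/(2q-1)$, which decreases from $\pi$ to $\pi/2$.

## 4 Conclusions

One semidefinite condition determines the spectral error, the Frobenius error and the individual residuals of randomized block Krylov iteration, in exact arithmetic, for every matrix and depth. Our exponent $C_0$ is large, so the theorems do not certify high accuracy at moderate block sizes. They also do not cover $k=1$. We expect that $\epsilon$ of order $\sqrt{\log(n/\delta)/k}$ suffices for Gaussian sketches.

## A Proof of Theorem 3

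Let $\mathcal P_p$ be the space of random vectors whose entries are polynomials of degree at most $p$ in the entries of $S$. We use the inner product $\langle\psi,\varphi\rangle=\mathbb E[\psi^\top\varphi]$, with norm $\|\psi\|$ and adjoints denoted by $*$. The Euclidean norm is $|x|$. We begin with three lemmas.

**Lemma 2.** *Let $W$ have columns $a_i\otimes g_i$ for $i\in J\subseteq[n]$, where $|a_i|\le\alpha$. There are linear operators $R,T$ that raise the degree by at most one, whose adjoints lower it, and which satisfy the following on $\mathcal P_p$.*

1. *The operators $W-R-T^*$ and $W^\top-T-R^*$ have norm at most $bp\alpha$.*
2. *For $M\succeq0$, the operator $R^*(M\otimes I)R-\mathrm{Diag}(k\,a_i^\top Ma_i)$ has norm at most $3p\alpha^2\|M\|$.*
3. *For diagonal $D\succeq0$, the operator $T^*DT-(\sum_iD_{ii}a_ia_i^\top)\otimes I$ has norm at most $3p\alpha^2\|D\|$.*
4. *For scalar $f\in\mathcal P_p$ and $i\in J$, we have $\|T^*(fe_i)\|\le\sqrt p\,\alpha\|f\|$.*

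*Proof.* Index the entries of $S$ by $r=(j,l)$. Then $W=\sum_rs_rW_r$, where $W_{(j,l)}=\sum_iU_{li}(a_i\otimes e_j)e_i^\top$. Since $U$ has orthonormal columns,
$$\|W_r\|\le\alpha,\qquad\sum_rW_r^\top W_r=\mathrm{Diag}(k|a_i|^2),\qquad\sum_rW_rW_r^\top=\Big(\sum_ia_ia_i^\top\Big)\otimes I.\tag{8}$$
We claim that for any vectors $x_r$,
$$\Big|\sum_{r,r'}(W_rx_{r'})^\top(W_{r'}x_r)\Big|\le\alpha^2\sum_r|x_r|^2,\tag{9}$$
and that the same holds for the transposes $W_r^\top$.

For (9), put $y_j(i,i')=\sum_lU_{li}\,x_{(j,l)}(i')$. The sum equals $\sum_{j,i,i'}(a_i^\top a_{i'})\,y_j(i,i')\,y_j(i',i)$. For the transposes, split $x_r$ into $k$ blocks $x_r^{(j')}$ and put $y_i(j,j')=\sum_lU_{li}\,x_{(j,l)}^{(j')}$. The sum equals $\sum_{i,j,j'}(a_i^\top y_i(j,j'))(a_i^\top y_i(j',j))$. In both cases $\sum|y|^2\le\sum_r|x_r|^2$, so Cauchy–Schwarz proves the claim.

Let $\mathbb E_r$ average over $s_r$, and let $\partial_r\psi=\mathbb E_r[s_r\psi]$. Define
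$$R=\sum_rs_rW_r\mathbb E_r,\qquad T=\sum_rs_rW_r^\top\mathbb E_r.$$
Their adjoints are $R^*=\sum_rW_r^\top\partial_r$ and $T^*=\sum_rW_r\partial_r$.

Let $\psi=\sum_F\psi_F$ be the orthogonal Hoeffding decomposition of $\psi\in\mathcal P_p$, where $F$ ranges over sets of entries of $S$. Only sets with $|F|\le p$ occur, so
$$\sum_r\|\partial_r\psi\|^2\le\sum_r\|(I-\mathbb E_r)\psi\|^2\le p\|\psi\|^2.\tag{10}$$

We have $W-R-T^*=\sum_rW_r(I-\mathbb E_r)s_r(I-\mathbb E_r)$. This operator preserves each Hoeffding component. The image of $\psi_F$ has norm at most
$$\alpha\sum_{r\in F}\|s_r\psi_F\|\le bp\alpha\|\psi_F\|.$$
The inequality is immediate for bounded entries. For Gaussian entries, integration by parts gives $\|s_r\psi_F\|^2\le2\|\psi_F\|^2+4\|d\psi_F/ds_r\|^2$. By the Hermite expansion, these terms sum over $r\in F$ to at most $6p\|\psi_F\|^2$, and Cauchy–Schwarz applies. The same argument works for $W^\top$, which proves item 1.

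Expanding the square gives
$$\|R\psi\|^2=\sum_r\|W_r\psi\|^2-\sum_r\|W_r(I-\mathbb E_r)\psi\|^2+\sum_{r\ne r'}\langle W_r\partial_{r'}\psi,W_{r'}\partial_r\psi\rangle.$$
By (8)–(10), the last two sums contribute at most $3p\alpha^2\|\psi\|^2$ in absolute value. Since $R^*R$ is self-adjoint and preserves $\mathcal P_p$, this proves item 2 for $M=I$. The transposed computation proves item 3 for $D=I$. The general cases follow on replacing $a_i$ by $M^{1/2}a_i$ and by $D_{ii}^{1/2}a_i$, respectively.

Finally, $T^*(fe_i)=a_i\otimes(\sum_lU_{li}\partial_{(j,l)}f)_j$, so (10) gives item 4. ∎

**Lemma 3.** *Let $B$ be a symmetric $n'\times n'$ matrix whose entries are polynomials in $S$ of degree at most $d$. Suppose that $|\langle\psi,B\psi\rangle|\le\beta\|\psi\|^2$ on $\mathcal P_p$. Then $\|B\psi\|\le\beta\|\psi\|$ on $\mathcal P_{p-d}$, and for $0<\tau\le1$,*
$$\Pr\{\|B\|>(1+\tau)\beta\}\le n'e^{-\tau\lfloor p/d\rfloor}.$$

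*Proof.* The compression of $B$ to $\mathcal P_p$ has norm at most $\beta$, and it agrees with $B$ on $\mathcal P_{p-d}$. Apply it $j=\lfloor p/d\rfloor$ times to each constant basis vector, to get $\mathbb E\|B^j\|_F^2\le n'\beta^{2j}$. Now use Markov's inequality. ∎

**Lemma 4.** *Suppose that $h$ is not $k'$-certified, where $k'=(1+\epsilon)k$. Then one of the following holds for some nonempty $J\subseteq[n]$, where $V_J$ denotes the corresponding rows of $V$.*

1. *We have $h_i\le0$ on $J$ and $|J|>k\,\mathrm{rank}(V_J)$.*
2. *There are weights $\mu_i>0$ and numbers $t_i\ge1$ for $i\in J$, with $\max_it_i\in[10/\epsilon,12/\epsilon]$, such that*
$$h_i\mu_i+k'|a_i|^2\le1+\epsilon/8,\qquad t_i=1+k\sum_{j\in J}(a_i^\top a_j)^2t_j .$$
*Here $a_i=\sqrt{\mu_i}\,(\sum_{j\in J}\mu_jv_jv_j^\top)^{-1/2}v_i$, computed in the span of $\{v_j\}_{j\in J}$.*

*Proof.* For $\rho>0$ and $\mu\ge0$, let $D_\mu=\mathrm{Diag}(\mu)$ and define
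$$\Pi=D_\mu^{1/2}V(\rho I+V^\top D_\mu V)^{-1}V^\top D_\mu^{1/2},\qquad F_{ij}=k\,\Pi_{ij}^2.$$
Note that $0\preceq\Pi\preceq I$. Let $\Pi^J$ be the projection onto the column space of $(D_\mu^{1/2}V)_J$. Its entries are the inner products $a_i^\top a_j$ of alternative 2.

We use the following separation of scales. Suppose that, along a sequence, the weights on $J$ exceed $\rho$ and all other weights by factors tending to infinity. Then
$$\Pi_{JJ}-\Pi^J\to0,\qquad\Pi_{JJ^c}\to0.\tag{11}$$
Indeed, with $G=(D_\mu^{1/2}V)_J$ we have $G(G^\top G+\rho'I)^{-1}G^\top\preceq\Pi_{JJ}\preceq\Pi^J$, where $\rho'$ is negligible compared with the nonzero eigenvalues of $G^\top G$. The second limit follows from $\Pi_{JJ^c}\Pi_{J^cJ}\preceq\Pi_{JJ}-\Pi_{JJ}^2$.

Let $K_0=11/\epsilon$. Let $\mathcal S_\rho$ be the set of pairs $(\mu,t)$ with $\mu\ge0$ and $t\in[1,K_0]^n$ that satisfy
$$h_i\mu_i+k'\Pi_{ii}\le1\ \text{ for all }i,\qquad t=\mathbf 1+Ft.\tag{12}$$
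This set is closed and contains $(0,\mathbf 1)$. On it, $Ft\le(1-1/K_0)t$. Since $F$ is symmetric with nonnegative entries, it follows that $\|F\|\le1-1/K_0$.

Suppose first that some $\mathcal S_\rho$ is unbounded. Take a sequence in it with $\mu_i\to\infty$ on a nonempty set $J$ and with the other weights bounded. Then $h_i\le0$ on $J$. By (11), $\mathbf 1_J^\top F\mathbf 1_J\to k\,\mathrm{rank}(V_J)$. This limit is at most $(1-1/K_0)|J|$, so alternative 1 holds.

Otherwise, for each $\rho$ choose a point of $\mathcal S_\rho$ that maximizes $\sum_i\mu_i$. We claim that $\max_it_i=K_0$ there. Suppose not. Increasing $\mu_i$ does not increase $\Pi_{jj}$ for $j\neq i$, and $t=\sum_{l\ge0}F^l\mathbf 1$ varies continuously. So by maximality, every inequality in (12) is tight, and in particular $\mu>0$. Then $X=V(\rho I+V^\top D_\mu V)^{-1}V^\top$ satisfies
$$X\preceq D_\mu^{-1}=\mathrm{Diag}(h)+k'\,\mathrm{Diag}(X),$$
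contrary to the hypothesis.

Now let $\rho\to0$ along a sequence on which $\Pi$ and $t$ converge and each $\mu_i/\rho$ converges in $[0,\infty]$. Let $J=\{i:\mu_i/\rho\to\infty\}$. By (11), the limit of $F$ is block diagonal with respect to $J$ and $J^c$. For $i\notin J$ we have $\mu_i\to0$, so in the limit
$$\sum_jF_{ij}\le k\,\Pi_{ii}\le\frac1{1+\epsilon}.$$
Hence the limiting $t_i$ are at most $1+1/\epsilon<K_0$ off $J$, and the maximum $K_0$ is attained in $J$.

Finally, let $F^J_{ij}=k(\Pi^J_{ij})^2$. By (11), the vector $\sum_{l\ge0}(F^J)^l\mathbf 1$ has the same limit as $t_J$. So alternative 2 holds for small $\rho$ in the sequence. ∎

### A.1 Complete proof of Theorem 3

By enlarging $C_0$, we may assume that $\epsilon$ is below a small absolute constant. Set
$$p=\lceil\epsilon^{-13}\log(nk/\delta)\rceil,\qquad L=\lceil\epsilon^{-11}\rceil,\qquad\alpha^2=\frac{12}{\epsilon k},\qquad\eta=b(p+2)\alpha.$$
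We apply Lemma 2 at degree $p+2$. The letter $c$ denotes positive absolute constants. We write $\approx$ for equality up to $\epsilon^{-O(1)}(\eta+e^{-c/\epsilon})$ on inputs of unit norm. The exponents here do not depend on $C_0$. So by (3), we can make these errors smaller than any fixed power of $\epsilon$.

**Part (a).** Let $X=VZV^\top$ be the certificate, and put $y_i=h_i+(1-\epsilon/2)kX_{ii}$. Then
$$\mathrm{Diag}(y)\succeq X+\tfrac{\epsilon k}2\,\mathrm{Diag}(X).$$
If $y_i=0$, then $Z^{1/2}v_i=0$ and $h_i=0$, and we discard that coordinate. For the others, set $a_i=Z^{1/2}v_i/\sqrt{y_i}$. Then $\sum_ia_ia_i^\top\preceq I$, and $C=\mathrm{Diag}(k|a_i|^2)\preceq(2/\epsilon)I$.

For $x\in\mathcal K^\perp$, the vector $x'_i=\sqrt{y_i}\,x_i$ lies in $\ker W$, and
$$\sum_ih_ix_i^2=|x'|^2-(1-\epsilon/2)\,x'^\top Cx'.\tag{13}$$
For a unit vector $\psi\in\mathcal P_p$, Lemma 2 gives $\|C^{1/2}\psi\|\approx\|R\psi\|\approx\|W\psi-T^*\psi\|$ and $\|T^*\psi\|\le1+O(\eta)$. By Young's inequality, the matrix
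$$H=C-(1+\epsilon/4)I-(9/\epsilon)W^\top W$$
satisfies $-\Lambda\le\langle\psi,H\psi\rangle\le0$ for some $\Lambda=\Theta(\epsilon^{-2})$.

Apply Lemma 3 to $H+\Lambda I$ with $\tau=\epsilon/(4\Lambda)$. With probability at least $1-\delta$, we get $H\preceq(\epsilon/4)I$. Then $x'^\top Cx'\le(1+\epsilon/2)|x'|^2$ on $\ker W$, so (13) is nonnegative.

**Part (b).** Apply Lemma 4. In alternative 1, the equations (6) have a nonzero solution supported on $J$, and we are done.

In alternative 2, restrict all coordinates to $J$ and put
$$K=\max_it_i=t_{i_0},\qquad D=\mathrm{Diag}(t),\qquad C=\mathrm{Diag}(k|a_i|^2).$$
We have $\sum_ia_ia_i^\top=I$. Hence $C_{ii}=k\sum_j(a_i^\top a_j)^2\le K$, and so $|a_i|\le\alpha$. It suffices to find
$$x\in\ker W,\qquad x\neq0,\qquad x^\top Cx\ge(1-\epsilon/4)|x|^2.\tag{14}$$
Indeed, the vector $(\sqrt{\mu_i}\,x_i)_i$ then lies in $\mathcal K^\perp$, and its form is at most $(1+\epsilon/8)|x|^2-(1+\epsilon)x^\top Cx<0$.

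*A contraction.* Let $\mathcal N=TR$ and $\|\psi\|_D^2=\langle\psi,D\psi\rangle$. The matrix $M=\sum_jt_ja_ja_j^\top$ satisfies $k\,a_i^\top Ma_i=t_i-1$. Items 2 and 3 of Lemma 2 therefore give, on $\mathcal P_p$,
$$\|\mathcal N\psi\|_D^2\approx\|\psi\|_D^2-\|\psi\|^2,\qquad\|\mathcal N\psi\|^2\approx\langle\psi,C\psi\rangle.\tag{15}$$
So $\mathcal N$ contracts the $D$-norm by the factor $1-1/(4K)$. By duality, $\mathcal N^*$ contracts the $D^{-1}$-norm by the same factor on $\mathcal P_{p+2}$. Consequently, $I+\mathcal N$ and $I+\mathcal N^*$ are bounded below by $K^{-3/2}/4$ on these spaces.

*An invertible linear system.* Consider the random matrix
$$Y=\begin{pmatrix}I-C&W^\top\\W&0\end{pmatrix}.$$
For $z=(\psi,\varphi)\in\mathcal P_p$, put $\psi'=\psi+T\varphi$ and $\varphi'=\varphi-R\psi$. Lemma 2 gives
$$Yz\approx(y_1,y_2):=(\psi'+R^*\varphi',\ T^*\psi'-\varphi').\tag{16}$$
The vector $z$ can be recovered through the exact identities
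$$(I+\mathcal N^*)\psi'=y_1+R^*y_2,\quad\varphi'=T^*\psi'-y_2,\quad(I+\mathcal N)\psi=\psi'-T\varphi',\quad\varphi=\varphi'+R\psi.$$
Since $R$ has norm $O(\sqrt K)$ and $T$ has norm $O(1)$, these give $\|z\|=O(K^4)\|(y_1,y_2)\|$. Thus
$$cK^{-4}\|z\|\le\|Yz\|\le2K\|z\|\quad\text{on }\mathcal P_p.$$

Let $B=I-Y^2/(2K)^2$. By Lemma 3, $B$ contracts $\mathcal P_{p-2}$ by the factor $1-c\epsilon^{10}$. Moreover, with probability at least $1-\delta/3$, the matrix itself satisfies
$$\|B\|\le1-c\epsilon^{10}/2.\tag{17}$$
Define
$$\tilde Y=(2K)^{-2}\sum_{j=0}^{L-1}B^jY,\qquad\text{so that}\qquad\tilde YY=I-B^L.$$
Let $\tilde x$ be the first block of $\tilde Y(e_{i_0},0)$. It is a polynomial of degree at most $2L$. On the event (17), $Y$ is invertible with $\|Y^{-1}\|=O(K^4)$. The first block $x$ of $Y^{-1}(e_{i_0},0)$ then satisfies $Wx=0$ and $|x-\tilde x|\approx0$.

*The norms of $\tilde x$.* Let $f$ be any scalar polynomial of degree at most $p/2$ with $\|f\|=1$. Set
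$$\xi=fe_{i_0},\qquad\psi=\sum_{j=0}^{L-1}(-\mathcal N)^j\xi,\qquad z=(\psi,R\psi).$$
All degrees below stay under $p$. By the contraction property, $(I+\mathcal N)\psi\approx\xi$. By item 4 of Lemma 2, $T^*\xi\approx0$. So (16) gives $Yz\approx(\xi,0)$. On the degrees involved, $\tilde Y$ has norm at most $L$, and applying it yields
$$f\tilde x\approx\psi.$$

Next, $\langle\xi,\mathcal N\psi\rangle=\langle T^*\xi,R\psi\rangle\approx0$, and $D\xi=K\xi$. Take both norms of $\psi\approx\xi-\mathcal N\psi$ and use (15):
$$\|\psi\|_D^2\approx K+\|\psi\|_D^2-\|\psi\|^2,\qquad\|\psi\|^2\approx1+\langle\psi,C\psi\rangle.$$
Hence $\|\psi\|^2\approx K$ and $\langle\psi,C\psi\rangle\approx K-1$. For every such $f$, we conclude that
$$\big|\mathbb E\,f^2(|\tilde x|^2-K)\big|\le0.01,\qquad\big|\mathbb E\,f^2(\tilde x^\top C\tilde x-K+1)\big|\le0.01.$$

Apply Lemma 3 to these two scalar polynomials, which have degree at most $4L$. With probability at least $1-2\delta/3$, both are at most $0.02$ in absolute value. Together with (17), this gives $|x|^2\le K+0.1$ and $x^\top Cx\ge K-1.1$. Since $K\ge10/\epsilon$, (14) follows. ∎

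## B Proof of Corollary 2

We solve a continuous version of the problem and then discretize it.

**A family of exact solutions.** Let $d=2q-1$ and $s\in[0,d]$. Put $c_j=2j$ for $j<d$ and $c_d=d+s$. Define polynomials in $w$ by the Lommel-type recurrence
$$r_{d+1}=0,\qquad r_d=1,\qquad r_{j-1}=c_jw\,r_j-r_{j+1}.$$
Let $Q=r_0^2+r_1^2>0$ and $h=1-(d^2-s^2)w^2$. Let $\phi(w)\in\mathbb R^q$ have entries $\sqrt{2c_j}\,w\,r_j(w)$ for odd $j$. These entries form a basis of the odd polynomials of degree at most $d$. With $d\nu=dw/(\pi w^2)$ on $(0,\infty)$, we claim that
$$Q=h+|\phi|^2,\qquad\int\frac{\phi\phi^\top}Q\,d\nu=I.\tag{18}$$

For the first identity, let $I_j=r_j^2+r_{j+1}^2-(2j+1)w\,r_jr_{j+1}$. The recurrence gives $I_{d-1}=h+c_dw^2$ and $I_{j-1}-I_j=c_jw^2r_j^2$ for $1\le j<d$. It also gives $r_0r_1=w\sum_j(-1)^{j-1}c_jr_j^2$. Substituting into $Q=I_0+w\,r_0r_1$ proves the identity.

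The second identity is a Bernstein–Szegő formula, and we include its proof. Let $H$ be the adjacency matrix of the path on $d$ vertices, and let
$$G(w)=(w\,\mathrm{Diag}(c)-H+\mathrm i\,e_1e_1^\top)^{-1}.$$
With $r=(r_1,\dots,r_d)^\top$, the recurrence says that $Ge_1=r/(r_0+\mathrm ir_1)$. So $-\mathrm{Im}\,G=rr^\top/Q$ on the real line. The function $G$ is analytic in the closed upper half-plane and behaves like $\mathrm{Diag}(c)^{-1}/w$ at infinity. Contour integration gives $\int_{\mathbb R}rr^\top/Q\,dw=\pi\,\mathrm{Diag}(c)^{-1}$. Since $r_j$ is even for odd $j$, (18) follows.

**A dual solution at $s=0$.** On symmetric $q\times q$ matrices, consider the self-adjoint operator
$$\mathcal T(\Delta)=\int\phi\phi^\top\,\frac{\phi^\top\Delta\phi}{Q^2}\,d\nu.$$
Its largest eigenvalue $\rho_s$ has an eigenmatrix $\Delta\succeq0$, because replacing $\Delta$ by $|\Delta|$ does not decrease the quadratic form. Taking traces and using (18),
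$$(1-\rho_s)\,\mathrm{tr}\,\Delta=\int h\,\frac{\phi^\top\Delta\phi}{Q^2}\,d\nu.\tag{19}$$
Hence $\rho_d<1$.

By (18), $|\phi|^2=\chi^\top(\int\chi\chi^\top/Q\,d\nu)^{-1}\chi$ for any fixed basis $\chi$ of the odd polynomials of degree at most $d$. Differentiating in $s$ gives $\dot Q=2sw^2+\phi^\top E\phi$, where $E=\int\phi\phi^\top\dot Q/Q^2\,d\nu$. Therefore
$$E-\mathcal T(E)=2s\int\phi\phi^\top\frac{w^2}{Q^2}\,d\nu.$$
For $s>0$, pairing this with $\Delta$ shows that $\rho_s\ne1$. By continuity, $\rho_0\le1$. At $s=0$ we have $\mathcal T(E)=E$, and $E\ne0$ because the leading coefficient of $\dot Q$ is nonzero. So $\rho_0=1$, and at $s=0$ the eigenmatrix satisfies $\Delta=\mathcal T(\Delta)\succ0$.

**Discretization.** Put $w_i=\kappa/(\pi i)$. We may take $v_i=\phi(w_i)$, since this does not change the column space of $V$. For each integrand $f$ above, $\kappa^{-1}\sum_{i\le n}f(w_i)\to\int f\,d\nu$ as $\kappa\to\infty$ and $n/\kappa\to\infty$. Fix $\tau\in(0,1)$ and let $\kappa$ be large.

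By (18), the matrix $X=(1-\tau)VV^\top/\kappa$ satisfies $X\preceq\mathrm{Diag}(Q(w_i))$. It therefore certifies $(h(w_i))_i$ at level $\kappa/(1-\tau)$. At $s=0$ we have $h(w_i)=1-(d\kappa\sigma_i/\pi)^2$, and so
$$\theta\big(\kappa/(1-\tau)\big)\le\frac{\pi^2}{(d\kappa)^2}.$$

For the reverse bound, still at $s=0$, let $Y_{ij}=v_i^\top\Delta v_j/(Q(w_i)Q(w_j))$. Both $\kappa^{-2}V^\top YV$ and $\kappa^{-1}V^\top\mathrm{Diag}(Y)V$ converge to $\Delta$. Thus $Y/\mathrm{tr}\,Y$ is feasible in (2) at level $(1-\tau)\kappa$. By (19), $\sum_ih(w_i)Y_{ii}=o(\mathrm{tr}\,Y)$. Hence
$$\theta\big((1-\tau)\kappa\big)\ge(1-o(1))\frac{\pi^2}{(d\kappa)^2}.$$
Since $\tau$ is arbitrary, Theorem 1 gives the spectral formula.

For the Frobenius formula, take $s=d$, so that $h=1$. The certificate above and Lemma 1 with $\Gamma_*=I$ give
$$\omega_i\big((1-\tau)\kappa\big)\le|\phi(w_i)|^2\le\omega_i\big(\kappa/(1-\tau)\big).$$
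Finally, the last entry of $\phi$ is $\sqrt{4d}\,w$, so (18) yields
$$\sum_i\frac{\sigma_i^2}{1+|\phi(w_i)|^2}\sim\frac{\pi^2}\kappa\int\frac{w^2}Q\,d\nu=\frac{\pi^2}{4d\kappa}.$$
Letting $\tau\to0$ and applying Corollary 1 completes the proof. ∎
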